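\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\it Proof:}\ }{\hfill$\Box$\par\medskip}

\newcommand\R{\mathbb R}
\newcommand\Om{\Omega}
\newcommand\Th{\mathscr T_h}
\newcommand\ThH{\mathscr T_H}
\newcommand\cK{\mathcal K}
\newcommand\cS{\mathcal S}
\newcommand\Ah{\mathcal A_h}
\newcommand\Dh{\mathcal D_h}
\newcommand\Padd{P_{\rm add}}
\newcommand\Phyb{P_{\rm hyb}}
\newcommand\dg{|\!|\!|}
\newcommand\jump[1]{[\![#1]\!]}
\newcommand\dx{\,{\rm d}x}
\newcommand\dS{\,{\rm d}S}
\newcommand\ve{\varepsilon}

\begin{document}

\title{Spectral bounds of hybrid Schwarz preconditioners for the $hp$-discontinuous
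Galerkin method when the subdomains cut the material interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-level nonoverlapping hybrid and additive Schwarz preconditioners for the
$hp$-discontinuous Galerkin discretization of a diffusion problem with contrast $\zeta$.
The quasiuniform fine mesh resolves the coefficient, but the subdomains and the coarse elements
need not. The known spectral bound in this situation is $O(\zeta p^2H/(qh))$, where $h,p$ and $H,q$
are the mesh size and the polynomial degree of the fine and of the coarse space.
Let $\ell=H\min\{1,(1+\ln\zeta)/q\}$. We prove the bound $O(p^2\ell/h)$ under a mild regularity
assumption on the coarse mesh, provided that the superlevel sets of the coefficient are Lipschitz
on a sufficiently large multiple of the scale $\ell$. This bound, including the logarithm, is
attained for small $h$ when a plane interface crosses a flat subdomain face. For two small
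inclusions on such a face, whose size and distance are of order $\delta$, the coarse degree needed
to remove a factor $\zeta^{1-\ve}$ is of the exact order $(H/\delta)\ln\zeta$. Finally, for a thin
straight conductive layer in two dimensions and a penalty based on the larger coefficient, a
decomposition following the material interfaces can be worse than one ignoring them by an
arbitrarily large factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Discontinuous Galerkin (DG) discretizations admit particularly simple domain decomposition
preconditioners. The local problems are diagonal blocks of the stiffness matrix, and the coarse
space consists of polynomials of degree $q$ on agglomerates of mesh elements. Two-level methods of
this kind were analyzed in \cite{FK,AH}. For a constant diffusion coefficient, the condition number
is $O(p^2H/(qh))$, see \cite{AHS,Krz}. Thus a coarse space of degree $q$ on elements of size $H$
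acts as a coarse mesh of size $H/q$.

Dolej\v{s}\'\i\ and Hammerbauer \cite{DH} applied the hybrid Schwarz method of Mandel \cite{Mandel}
in this setting. For a coefficient with contrast $\zeta$, they proved that the condition number
satisfies
\begin{align}\label{old}
\kappa\lesssim \zeta\,\frac{p^2H}{qh}.
\end{align}
Their experiments with an alternator \cite[Section~5.2]{DH} show two effects that \eqref{old} does
not predict. First, the convergence depends only weakly on $\zeta$, even when the decomposition
ignores the material interfaces. For $p=3$ and $298$ subdomains, raising $\zeta$ from $10^2$ to
$10^4$ increases the number of iterations from $94$ to $157$. Second, a decomposition respecting the
interfaces is often the slower one. For $p=3$, $\zeta=10^4$ and $29$ subdomains, it needs $484$
iterations instead of $234$.

This leads to the following question. \emph{Which length scale does a polynomial coarse space of
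degree $q$ resolve when its elements are cut by an interface of contrast $\zeta$?}
We show that the answer is
\begin{align}\label{ell}
\ell:=H\min\Big\{1,\frac{1+\ln\zeta}{q}\Big\}.
\end{align}
We work with a quasiuniform fine mesh on which the coefficient is piecewise constant, and with a
coarse mesh satisfying Assumption~\ref{ass:coarse}. For both the hybrid and the additive method, we
prove the following.
\begin{itemize}
\item If the superlevel sets of the coefficient are Lipschitz on the scale $C\ell$, with $C$ large
enough, then $\kappa\lesssim p^2\ell/h$ for every position of the subdomains
(Theorem~\ref{thm:upper}). The factor $\zeta$ in \eqref{old} is thereby replaced by
$\min\{q,1+\ln\zeta\}$.
\item If a plane interface crosses a flat subdomain face and $h/\ell$ is small, then
$\kappa\approx p^2\ell/h$ (Corollary~\ref{cor:plane}). Hence raising $q$ gains only a bounded factor
until $q\approx\ln\zeta$.
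\item If such a face meets two inclusions whose size and distance are of order $\delta$, with
$2h\le\delta\ll H$, then $\kappa\gtrsim\zeta^{1-\ve}p^2\delta/h$ for
$q\le c_\ve(H/\delta)(1+\ln\zeta)$, whereas $\kappa\lesssim p^2\delta/h$ for
$q\ge C(H/\delta)(1+\ln\zeta)$ (Corollary~\ref{cor:incl}).
\item For a straight layer of thickness $2\delta\ll H/q$ in two dimensions, $\zeta\ge H/\delta$ and
the penalty of \cite{DH}, cutting square subdomains along the layer increases $\kappa$ by a factor
of order at least $H/(q^2\delta)$ (Proposition~\ref{prop:layer}).
\end{itemize}

The contrast-independent bounds known to us for these preconditioners require the coefficient to
vary moderately inside the coarse elements or along the subdomain boundaries \cite{DK,Krz,AHPS}.
Other approaches use multiscale or spectral coarse functions \cite{MBRX,FLS}, or vertex patches of
the fine mesh \cite{LZ}. Polynomial coarse spaces on partitions that ignore the materials were tested
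numerically in \cite{EB}. The closest theoretical result is due to Scheichl, Vassilevski and
Zikatanov \cite{SVZ}, for overlapping methods with conforming piecewise linear coarse spaces. Using
weighted Poincar\'e inequalities, cf.\ \cite{PS}, they showed that the coarse mesh need not be
aligned with the coefficient if it is fine enough near cross points and narrow gaps. We use
inequalities of the same type, and the case $\ell=H$ of our upper bound is a DG counterpart of their
result. The joint dependence on $q$ and $\zeta$, and the lower bounds, appear to be new.

The logarithm has a simple origin. A polynomial of degree $q$ on an element of size $H$ can fall from
$1$ to $1/\zeta$ within a distance of order $H\ln\zeta/q$. In the interior of the element, it cannot
do so faster and then remain small. Such fast decreasing polynomials \cite{IT} and polynomial
partitions of unity \cite{Kop,DP} are classical tools of approximation theory. We prove the versions
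that we need, with an explicit dependence on $\zeta$.

Section~\ref{sec:problem} describes the discretization and Section~\ref{sec:DD} the preconditioners.
The upper and lower bounds are derived in Section~\ref{sec:anal} and applied to three configurations
in Section~\ref{sec:ex}. Section~\ref{sec:concl} discusses their limitations.

\section{Problem definition}
\label{sec:problem}

Let $\Om\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron, not necessarily convex.
We consider
\begin{align}
-\nabla\cdot(a\nabla u)=f\ \text{ in }\Om,\qquad u=u_D\ \text{ on }\partial\Om,
\qquad\text{where}\quad 1\le a\le\zeta .
\end{align}
We regard $a$ as defined on the whole of $\R^d$, with the same bounds. The open ball with center $x$
and radius $t$ is $B(x,t)$, and $\chi_G$ is the characteristic function of $G$. Cubes denoted by $Q$
are closed and parallel to the axes, and $tQ$ is the concentric cube with a $t$ times longer side.

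\subsection{Discontinuous Galerkin discretization}

Let $\Th$ be a conforming, shape-regular and quasiuniform simplicial mesh with largest diameter $h$,
such that $a$ is constant on each $K\in\Th$. Let $S_h$ be the space of discontinuous piecewise
polynomials of total degree at most $p\ge1$, extended by zero outside $\Om$. By $\Gamma_h$ we denote
the union of all faces. On a face $\gamma$, the two traces of $v$ are $v^\pm$, the jump multiplied by
the normal is $\jump v$, and the mean value is $\langle v\rangle$ (the inner trace on $\partial\Om$).
As in \cite{DH}, $a_\gamma$ is the largest value of $a$ on the elements of $\Th$ adjacent to $\gamma$.
The symmetric interior penalty form is
\begin{align}
\Ah(u,v)=\int_\Om a\nabla_hu\cdot\nabla_hv\dx
-\int_{\Gamma_h}\Big(\langle a\nabla u\rangle\cdot\jump v+\langle a\nabla v\rangle\cdot\jump u
-\frac{C_Wa_\gamma p^2}{h}\jump u\cdot\jump v\Big)\dS .
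\end{align}
For $\omega\subset\R^d$, we set
\begin{align}
\dg v\dg_\omega^2=\int_\omega a|\nabla_hv|^2\dx
+\frac{p^2}{h}\int_{\Gamma_h\cap\omega}a_\gamma|\jump v|^2\dS,\qquad \dg v\dg=\dg v\dg_{\R^d}.
\end{align}
Since $a$ is piecewise constant, the inverse trace inequality gives
\begin{align}\label{equiv}
\Ah(v,v)\approx\dg v\dg^2,\qquad v\in S_h,
\end{align}
for a fixed, sufficiently large $C_W$ independent of $a$, cf.\ \cite[Section~4.1]{DH}.
The constants hidden in $\lesssim$, $\gtrsim$ and $\approx$ may depend on $d$, $C_W$, the regularity
of $\Th$ and the constants $C_\#$, $\lambda$, $L$ introduced below. They never depend on $h$, $H$,
$p$, $q$, $\zeta$ or the number of subdomains.

\section{Domain decomposition method}
\label{sec:DD}

Let $\Om_1,\dots,\Om_N$ be nonoverlapping subdomains formed by elements of $\Th$ and covering $\Om$.
The coarse mesh $\ThH$ consists of unions $\cK$ of elements of $\Th$, each contained in one
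$\overline\Om_i$. We put $H=\max_{\cK}\operatorname{diam}\cK$ and $\Sigma=\bigcup_{\cK}\partial\cK$.
The coarse space $S_{h,0}\subset S_h$ consists of the functions that are polynomials of total degree
at most $q$ on each $\cK$, where $1\le q\le p$. Note that $\ell\ge H/q\ge h/p$.

The following assumption is used throughout. It does not require the coarse elements to be
star-shaped or connected.

\begin{assumption}\label{ass:coarse}
Every ball of radius $H$ meets at most $C_\#$ coarse elements, and the surface measure of
$\Sigma\cap B(x,t)$ is at most $C_\#t^{d-1}$ for all $x\in\R^d$ and $0<t\le H$.
\end{assumption}

The next assumption is used only where stated. It involves neither $\ThH$ nor the subdomains, and
our constants do not depend on the number $J$ of materials.

\begin{assumption}\label{ass:a}
We have $a=\sum_{k=1}^Jb_k\chi_{U_k}$ almost everywhere, with $b_k>0$ and open sets
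$\R^d=U_1\supset U_2\supset\dots\supset U_J$. There are $L\ge0$ and $\delta\in(0,\infty]$ such that,
for all $k$ and $z\in\partial U_k$,
\[
U_k\cap B(z,\delta)=\{(x',x_d):\ x_d>\varphi(x')\}\cap B(z,\delta)
\]
in suitable Cartesian coordinates with origin $z$, where $\varphi$ has Lipschitz constant at most $L$.
\end{assumption}

\subsection{Local problems}

Let $S_{h,i}=\{\chi_{\Om_i}v:\ v\in S_h\}$ for $i=1,\dots,N$, and let $P_i$ be the $\Ah$-orthogonal
projection onto $S_{h,i}$ for $i=0,\dots,N$. With $\hat P=\sum_{i=1}^NP_i$, the preconditioned
operators are
\begin{align}
\Padd=P_0+\hat P,\qquad \Phyb=P_0+(I-P_0)\hat P(I-P_0).
\end{align}
The symbol $\kappa$ stands for the ratio of the extreme eigenvalues of either of them. The
block-diagonal part of $\Ah$ is $\Dh(u,v)=\sum_{i=1}^N\Ah(\chi_{\Om_i}u,\chi_{\Om_i}v)$. We abbreviate
$\Ah(v)=\Ah(v,v)$ and $\Dh(v)=\Dh(v,v)$. Applying \eqref{equiv} to each $\chi_{\Om_i}v$, we obtain
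\begin{align}\label{D}
\Dh(v)\approx\dg v\dg^2+\frac{p^2}{h}\sum_{i=1}^N\int_{\partial\Om_i}a_\gamma\,(v|_{\Om_i})^2\dS .
\end{align}

\section{Numerical analysis}
\label{sec:anal}

\subsection{Auxiliary results}

We first reduce $\kappa$ to an approximation constant. This is a variant of the standard two-level
theory, cf.\ \cite{TW,FVZ,NN}, and we include the short proof.

\begin{lemma}\label{lem:M}
Let $M=\max_{0\ne u\in S_h}\min_{u_0\in S_{h,0}}\Dh(u-u_0)/\Ah(u)$. Then $M\le\kappa\lesssim1+M$.
\end{lemma}
\begin{proof}
The definition of $P_i$ gives $\Dh(\hat Pw,v)=\Ah(w,v)$ for all $v,w\in S_h$. Therefore,
\begin{align}\label{Phat}
\Ah(\hat Pw,w)=\Dh(\hat Pw)=\max_{v\ne0}\Ah(w,v)^2/\Dh(v).
\end{align}
Since $\Ah(v)\lesssim\Dh(v)$ by \eqref{D}, the largest eigenvalue of each operator is $\lesssim1$.
It is at least $1$, since both operators dominate $P_0$.

Given $u$, let $u_0$ be the minimizer in the definition of $M$. If $P_0u=0$, then \eqref{Phat} with
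$w=u$ and $v=u-u_0$ gives $\Ah(u)\le M\Ah(\hat Pu,u)$. Hence $\lambda_{\min}(\Phyb)\ge1/(1+M)$. For a
general $u$,
\[
\Ah(u)=\Ah(P_0u,u_0)+\Dh(\hat Pu,u-u_0)\le\Ah(\Padd u,u)^{1/2}\big(\Ah(u_0)+\Dh(u-u_0)\big)^{1/2}
\]
and $\Ah(u_0)\lesssim\Ah(u)+\Dh(u-u_0)$. Hence $\lambda_{\min}(\Padd)\gtrsim1/(1+M)$.

Conversely, let $M>0$, let $u$ attain the maximum, and put $v=u-u_0$. Define $w$ by
$\Ah(w,\cdot)=\Dh(v,\cdot)$. Then $\hat Pw=v$, and $P_0w=0$ because $v$ is $\Dh$-orthogonal to
$S_{h,0}$. Thus $\Ah(\Padd w,w)=\Ah(\Phyb w,w)=\Dh(v)$. Moreover, $\Dh(v)=\Dh(v,u)=\Ah(w,u)$, so
$\Ah(w)\ge\Dh(v)^2/\Ah(u)=M\Dh(v)$. Both smallest eigenvalues are therefore at most $1/M$.
\end{proof}

\subsubsection{Polynomial approximation in weighted norms}

Let a cube $Q$ of side $H$ be divided into cubes $Q_j$, $j\in\{1,\dots,n\}^d$, of side $r=H/n$. For
multi-indices, $|\cdot|$ is the maximum norm. The next lemma uses generalized Jackson kernels. What
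matters here is that its constants do not depend on the decay exponent $s$.

\begin{lemma}\label{lem:PU}
For every integer $s\ge1$, there are polynomials $\Phi_j$ of total degree at most $65dns$ (of degree
zero if $n=1$) such that $\sum_j\Phi_j=1$ and, on $Q_i$,
\begin{align}\label{PU}
|\Phi_j|+r|\nabla\Phi_j|\le\begin{cases}3,&|i-j|\le1,\\ 3\,(2|i-j|)^{-s},&|i-j|\ge2.\end{cases}
\end{align}
\end{lemma}
\begin{proof}
We may take $Q=[0,n]^d$ and $r=1$. Let $\nu=32n+1$ and $b=4n/\nu\le1/8$. Since $\nu$ is odd,
$W(x)=\sin(\nu\arcsin x)/(\nu x)$ is a polynomial of degree $32n$. It satisfies
$|W(x)|\le1/(\nu|x|)$ on $[-1,1]$ and $W(x)\ge2/\pi>1/2$ for $|x|\le1/\nu$. Let
$g(x)=c\,W(x/(2n))^{2s}$, with $c$ chosen so that $\int_{-2n}^{2n}g=1$. Then $c\le4^s/b$, and so
$g(x)\le b^{-1}(b/|x|)^{2s}$ on $[-2n,2n]$. Consequently, $\int_t^{2n}g\le(8t)^{1-2s}$ for
$0<t\le2n$. The polynomial
\[
Y(x)=\int_{x-1/2}^{x+1/2}\int_{-2n}^yg(t)\,{\rm d}t\,{\rm d}y
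\]
has degree at most $64ns+1$, and $0\le Y\le1$, $0\le Y'\le1$ on $[-n,n]$. Since $g$ is even, the
choice $t=|x|-1/2\ge|x|/2$ gives
\begin{align}\label{step}
|Y(x)-\chi_{(0,\infty)}(x)|\le(4|x|)^{-s},\qquad Y'(x)\le(4|x|)^{-s},\qquad1\le|x|\le n .
\end{align}
Put $Y_0=1$, $Y_n=0$ and $Y_j(x)=Y(x-j)$ for $0<j<n$. The polynomials $\phi_j=Y_{j-1}-Y_j$ sum to one
and satisfy $|\phi_j|,|\phi_j'|\le1$ on $[0,n]$. If $x\in[i-1,i]$ and $|i-j|\ge2$, then $x-j$ and
$x-j+1$ have the same sign and modulus at least $|i-j|/2$. Thus \eqref{step} yields
$|\phi_j(x)|,|\phi_j'(x)|\le(2|i-j|)^{-s}$. The products
$\Phi_j(x)=\phi_{j_1}(x_1)\cdots\phi_{j_d}(x_d)$ satisfy \eqref{PU}, because $1+\sqrt d\le3$.
\end{proof}

We measure errors in the volume and on $\Sigma$ together, by
\begin{align}
\|v\|_{r,\omega}^2=\int_\omega a\,v^2\dx
+r\int_{\Sigma\cap\omega}a_\gamma\big(|v^+|^2+|v^-|^2\big)\dS .
\end{align}

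\begin{definition}
Fix $\lambda\ge2$. The \emph{weighted Poincar\'e constant at the scale $r$} is the least number
$\Theta(r)\ge1$ such that
\begin{align}\label{Theta}
\min_{c\in\R}\|u-c\|_{r,Q}^2\le\Theta(r)\,r^2\dg u\dg_{\lambda Q}^2
\end{align}
for all $u\in S_h$ and all cubes $Q$ of side $3r$.
\end{definition}

The following lemma is the main step. It holds for every coefficient with $1\le a\le\zeta$.

\begin{lemma}\label{lem:Jackson}
Let $C_0=65d(d+3)$ and
\begin{align}\label{r}
n=\max\Big\{1,\Big\lfloor\frac{q}{C_0(1+\ln\zeta)}\Big\rfloor\Big\},\qquad r=\frac Hn,
\qquad\text{so that}\quad\ell\le r\le2C_0\ell .
\end{align}
For every $u\in S_h$ and every cube $Q$ of side $H$, there is a polynomial $\pi$ of total degree at
most $q$ such that
\begin{align}\label{Jackson}
\|u-\pi\|_{r,Q}^2+r^2\int_Qa|\nabla\pi|^2\dx\lesssim\Theta(r)\,r^2\dg u\dg_{3\lambda Q}^2 .
\end{align}
\end{lemma}
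\begin{proof}
Let $c_j$ minimize $\|u-c\|^2_{r,3Q_j}$ over $c\in\R$, and let $e_j$ be the minimum. The cubes
$3\lambda Q_j\subset3\lambda Q$ have bounded overlap, so \eqref{Theta} gives
\begin{align}\label{J1}
\sum\nolimits_je_j\lesssim\Theta(r)\,r^2\dg u\dg^2_{3\lambda Q}.
\end{align}
Let $\mu_i=\|1\|^2_{r,Q_i}$. Assumption~\ref{ass:coarse} and the inclusion $Q_i\subset3Q_j$ for
neighboring cubes imply
\begin{align}\label{J2}
r^d\le\mu_i\lesssim\zeta r^d,\qquad\mu_i|c_i-c_j|^2\le2(e_i+e_j)\quad\text{if }|i-j|=1 .
\end{align}
We use Lemma~\ref{lem:PU} with $s=d+2+\lceil\ln\zeta\rceil\le(d+3)(1+\ln\zeta)$ and set
$\pi=\sum_jc_j\Phi_j$. By \eqref{r}, its degree is at most $q$. For $|k|\ge2$, we have
$(2|k|)^{-s}\le\zeta^{-1/2}|k|^{-d-2}$. Since $\pi-c_i=\sum_j(c_j-c_i)\Phi_j$, estimate \eqref{PU}
gives on $Q_i$
\[
|\pi-c_i|+r|\nabla\pi|\le\eta_i:=3\sum_{j:\,|j-i|=1}|c_j-c_i|+3\zeta^{-1/2}t_i,\qquad
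t_i:=\sum_{k\ne0}\frac{|c_{i+k}-c_i|}{|k|^{d+2}},
\]
where only indices in $\{1,\dots,n\}^d$ are admitted.

Let $\Delta^2=\sum_{|i-j|=1}|c_i-c_j|^2$. For a fixed $k$, we join $i$ to $i+k$ by the translate of a
fixed monotone lattice path with at most $d|k|$ steps. This path stays in $\{1,\dots,n\}^d$, and so
$(\sum_i|c_{i+k}-c_i|^2)^{1/2}\le d|k|\Delta$. As $\sum_{k\ne0}|k|^{-d-1}<\infty$, the Minkowski
inequality yields $\sum_it_i^2\lesssim\Delta^2$. By \eqref{J2}, $\zeta^{-1}\mu_i\lesssim r^d$, and hence
\begin{align}\label{J3}
\sum_i\mu_i\eta_i^2\lesssim\sum_{|i-j|=1}\mu_i|c_i-c_j|^2+r^d\Delta^2\lesssim\sum_je_j .
\end{align}
Finally, $\|u-\pi\|^2_{r,Q_i}\le2e_i+2\mu_i\eta_i^2$ and
$r^2\int_{Q_i}a|\nabla\pi|^2\dx\le\mu_i\eta_i^2$. Summing over $i$ and using \eqref{J3} and
\eqref{J1}, we obtain \eqref{Jackson}.
\end{proof}

\subsubsection{The weighted Poincar\'e constant}

We treat DG functions as functions of bounded variation, cf.\ \cite[Chapter~5]{DPE}. By a
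\emph{patch of size $r$} we mean the image of an open convex set, with diameter and inradius
$\approx r$, under a bi-Lipschitz map of $\R^d$ with constants $\lesssim1$. We use two known facts.
First, if $G$ is such a patch and $g\in BV(G)$ has median zero, then the Poincar\'e and boundary trace
inequalities \cite[Chapter~3]{AFP} give
\begin{align}\label{BV1}
r^{-1}\|g\|_{L^1(G)}+\big|D(|g|\chi_G)\big|(\R^d)\lesssim|Dg|(G).
\end{align}
Second, let $\cS$ be a finite union of pieces of hyperplanes with
$|\cS\cap B(x,t)|\le\Lambda t^{d-1}$ for all $x$ and $t$. Then every compactly supported
$g\in BV(\R^d)$ with $g\ge0$ satisfies
\begin{align}\label{BV2}
\int_{\cS}(g^++g^-)\dS\lesssim\Lambda\,|Dg|(\R^d).
\end{align}
For smooth $g$, this is the trace inequality of Maz'ya and Meyers--Ziemer
\cite[Section~1.4]{Mazya}, \cite{MZ}. The general case follows from Fatou's lemma, since radial
mollifications do not increase the total variation and converge to $(g^++g^-)/2$ almost everywhere
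on $\cS$.

For $u\in S_h$ and an open set $G$, we write
\[
E(G)=\int_G|\nabla_hu|^2\dx+\frac{p^2}{h}\int_{\Gamma_h\cap G}|\jump u|^2\dS .
\]

\begin{lemma}\label{lem:patch}
Let $G$ be a patch of size $r\ge h/p$, and let $\cS$ be a finite union of pieces of hyperplanes with
$|\cS\cap B(x,t)|\lesssim t^{d-1}$ for $t\le r$. Let $m$ be a median of $u\in S_h$ in $G$ and
$w=(u-m)\chi_G$. Then
\begin{align}\label{patch}
\int_Gw^2\dx+r\int_{\cS}\big(|w^+|^2+|w^-|^2\big)\dS\lesssim r^2E(G).
\end{align}
\end{lemma}
\begin{proof}
The function $g=w|w|$ has median zero in $G$. Let $V=|Dg|(G)<\infty$. We apply \eqref{BV1} to $g$, and
\eqref{BV2} to $w^2$ on the sets $\cS\cap\overline G$ and $\Gamma_h\cap\overline G$, for which
$\Lambda\lesssim1$ and $\Lambda\lesssim1+r/h$, respectively. This gives
\begin{align}\label{three}
\int_Gw^2\lesssim rV,\qquad\int_{\cS}|w^\pm|^2\lesssim V,\qquad
\int_{\Gamma_h\cap G}|w^\pm|^2\lesssim\Big(1+\frac rh\Big)V .
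\end{align}
In $G$, we have $|\nabla_hg|=2|w||\nabla_hu|$ and $|\jump g|\le(|w^+|+|w^-|)|\jump u|$. By the
Cauchy--Schwarz inequality,
\[
V\lesssim(rV)^{1/2}\|\nabla_hu\|_{L^2(G)}+\big((1+r/h)V\big)^{1/2}\|\jump u\|_{L^2(\Gamma_h\cap G)} .
\]
Since $1+r/h\le2rp^2/h$, it follows that $V\lesssim rE(G)$. Now \eqref{three} implies \eqref{patch}.
\end{proof}

\begin{lemma}\label{lem:Theta}
Let Assumption~\ref{ass:a} hold and $\lambda=14(1+L)$. If $h/p\le r\le H$ and $16(1+L)r\le\delta$,
then $\Theta(r)\lesssim1$.
\end{lemma}
\begin{proof}
Let $Q$ have side $3r$ and center $z$, so that $Q\subset B(z,3r)$. Let $k_*$ be the largest index for
which $U_{k_*}$ meets $B(z,3r)$, and put $Z=U_{k_*}\cap B(z,4r)$. By the Lipschitz property, $Z$
contains a cone of radius $r$ and fixed aperture with vertex in $U_{k_*}\cap B(z,3r)$. Hence
$|Z|\gtrsim r^d$. Let $c$ be the mean value of $u$ over $Z$.

For each $k\le k_*$, there is a patch $G_k$ of size $r$ with
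\begin{align}\label{Gk}
Z\subset U_k\cap B(z,4r)\subset G_k\subset U_k\cap\lambda Q .
\end{align}
Indeed, if $B(z,4r)\subset U_k$, we take this ball. Otherwise, it contains a point
$z'\in\partial U_k$, and in the coordinates attached to $z'$ we take
$G_k=\{|x'|<8r,\ 0<x_d-\varphi(x')<8(1+L)r\}$. This set contains $U_k\cap B(z',8r)$ and lies in
$B(z',16(1+L)r)$, which gives \eqref{Gk}.

We apply Lemma~\ref{lem:patch} to $G_k$ and $\cS=\Sigma$, and denote the median by $m_k$. Since
$Z\subset G_k$, we have $r^d|c-m_k|^2\lesssim r^2E(G_k)$. As $|Q|+r|\Sigma\cap Q|\lesssim r^d$, we may
replace $m_k$ by $c$ and obtain
\begin{align}\label{level}
\int_{U_k\cap Q}|u-c|^2\dx+r\sum_K\int_{\partial K\cap\Sigma\cap Q}(u|_K-c)^2\dS\lesssim r^2E(G_k).
\end{align}
The sum runs over the $K\in\Th$ that lie in $U_k$ up to a null set. For $k>k_*$, the left-hand side
vanishes.

We multiply \eqref{level} by $b_k$ and sum over $k$. Since the sets $U_k$ are open and nested,
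$\sum_kb_k\chi_{U_k}$ does not exceed, on a face, the value of $a$ on any adjacent element. Thus
$\sum_{k\le k_*}b_kE(G_k)\le\dg u\dg^2_{\lambda Q}$, and
\[
\int_Qa|u-c|^2\dx+r\sum_{K\in\Th}\int_{\partial K\cap\Sigma\cap Q}a|_K\,(u|_K-c)^2\dS
\lesssim r^2\dg u\dg^2_{\lambda Q}.
\]
On each face of $\Sigma$, let $u^+$ be the trace from an element $K\in\Th$ with $a|_K\ge a_\gamma$.
The last estimate controls $a_\gamma|u^+-c|^2$. For the other trace, we use
$|u^--c|^2\le2|u^+-c|^2+2|\jump u|^2$ and $r\le r^2p^2/h$. This proves the lemma.
\end{proof}

\subsubsection{Propagation of smallness}

The lower bounds rest on a converse of \eqref{step}. We obtain it by the usual Taylor truncation
argument for analytic functions.

\begin{lemma}\label{lem:small}
Let $g$ be a polynomial of degree at most $q$ in one variable, $X>0$ and $\tau=(q+1)/X$. Then
\begin{align}\label{growth}
|g(z)|\le\tau^{1/2}e^{2\tau|z|}\|g\|_{L^2(-X,X)},\qquad z\in\mathbb C .
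\end{align}
Moreover, for all $\beta\ge1$ and $\ve\in(0,1]$, there is $c_2=c_2(\beta,\ve)>0$ such that the
conditions
\[
\tau\le c_2(1+\ln\zeta),\qquad\|g\|_{L^2(-X,X)}\le4\sqrt\zeta,\qquad\max_{[-\beta,\beta]}|g|\ge\tfrac12
\]
imply $\|g\|^2_{L^2(-1,1)}\ge c_2\,\zeta^{-\ve}$.
\end{lemma}
\begin{proof}
The Chebyshev polynomials of the second kind satisfy $\psi_{-1}=0$, $\psi_0=1$ and
$\psi_{k+1}=2z\psi_k-\psi_{k-1}$. By induction, $|\psi_k(z)|\le(1+2|z|)^k\le e^{2k|z|}$. The functions
$\sqrt{2/\pi}\,\psi_k$ are orthonormal on $(-1,1)$ with the weight $\sqrt{1-x^2}\le1$. Expanding $g$
and using the Cauchy--Schwarz inequality gives \eqref{growth} for $X=1$ and every $q\ge0$. The general
case follows by scaling.

Let $A=e^{2\beta+1}$, $R=\beta A^{1+4/\ve}$ and $k=\lceil\ve\ln\zeta/(2\ln A)\rceil$. Let $T$ be the
sum of the first $k$ terms of the Taylor expansion of $g$ at zero, and $g_R=\max_{|z|=R}|g(z)|$.
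Cauchy's estimates give $|g-T|\le2g_R(\beta/R)^k$ on $[-\beta,\beta]$. By \eqref{growth} with $X=1$,
$|T|\le A^k\|T\|_{L^2(-1,1)}$ on the same interval. Therefore,
\[
\tfrac12\le A^k\|g\|_{L^2(-1,1)}+5g_R(A\beta/R)^k\le A\zeta^{\ve/2}\|g\|_{L^2(-1,1)}+5g_R\zeta^{-2}.
\]
If $c_2\le1/(4R)$, then \eqref{growth} and $1+\ln\zeta\le\zeta$ yield
$g_R\le(c_2\zeta)^{1/2}(e\zeta)^{1/2}\,4\zeta^{1/2}$. The last term above is thus at most
$20(ec_2)^{1/2}$, which is below $1/4$ for small $c_2$. Then
$\|g\|_{L^2(-1,1)}\ge\zeta^{-\ve/2}/(4A)$, and it remains to require $c_2\le(4A)^{-2}$.
\end{proof}

\subsection{Main theoretical results}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:coarse} hold, and let $r\approx\ell$ be given by \eqref{r}. Then the condition
numbers of $\Phyb$ and $\Padd$ satisfy
\begin{align}\label{up1}
\kappa\lesssim\Theta(r)\,\frac{p^2\ell}{h}.
\end{align}
If, in addition, Assumption~\ref{ass:a} holds and $\ell\le c_1\delta$, where $c_1=1/(32C_0(1+L))$, then
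\begin{align}\label{up2}
\kappa\lesssim\frac{p^2H}{h}\min\Big\{1,\frac{1+\ln\zeta}{q}\Big\}.
\end{align}
\end{theorem}
\begin{proof}
Let $u\in S_h$. Each $\cK\in\ThH$ lies in a cube $Q_{\cK}$ of side $H$. Let $\pi_{\cK}$ be the
polynomial given by Lemma~\ref{lem:Jackson} for this cube, and define $u_0\in S_{h,0}$ by
$u_0|_{\cK}=\pi_{\cK}$. The function $u_0$ jumps only on $\Sigma$, and $\Sigma$ contains all
$\partial\Om_i$. Bounding the jumps on $\Sigma$ by the traces, we obtain from \eqref{D} and
\eqref{Jackson}
\begin{align*}
\Dh(u-u_0)&\lesssim\dg u\dg^2+\sum_{\cK}\Big(\int_{\cK}a|\nabla\pi_{\cK}|^2\dx
+\frac{p^2}{h}\int_{\partial\cK}a_\gamma(u|_{\cK}-\pi_{\cK})^2\dS\Big)\\
&\lesssim\dg u\dg^2+\Theta(r)\Big(1+\frac{p^2r}{h}\Big)\sum_{\cK}\dg u\dg^2_{3\lambda Q_{\cK}} .
\end{align*}
The cubes $3\lambda Q_{\cK}$ have bounded overlap by Assumption~\ref{ass:coarse}, and $p^2r/h\ge1$.
Hence \eqref{equiv} and Lemma~\ref{lem:M} give \eqref{up1}. If $\ell\le c_1\delta$, then
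$16(1+L)r\le\delta$, and Lemma~\ref{lem:Theta} gives \eqref{up2}.
\end{proof}

\begin{remark}\rm
For an arbitrary coefficient, Lemma~\ref{lem:patch} applied to the interior of $2Q$ bounds $\Theta(r)$
by a multiple of the largest contrast within a cube of side $6r$. In \cite{AHPS}, the corresponding
factor is the contrast within a whole coarse element.
\end{remark}

For the lower bounds, we use the following test function. Let $\rho\ge2h$ and $B(z,6\rho)\subset\Om$.
By $u_{z,\rho}\in S_h$ we denote the continuous piecewise linear interpolant of the function that equals
$1$ for $|x-z|\le4.5\rho$, vanishes for $|x-z|\ge5.5\rho$, and is linear in $|x-z|$ in between. Then
\begin{align}\label{bump}
0\le u_{z,\rho}\le1,\quad u_{z,\rho}=1\text{ in }B(z,4\rho),\quad
u_{z,\rho}=0\text{ outside }B(z,6\rho),\quad|\nabla u_{z,\rho}|\lesssim1/\rho .
\end{align}

\begin{theorem}\label{thm:lower}
Fix $\beta\ge8$, $\vartheta>0$ and $\ve\in(0,1]$. Let $\cK\subset\overline\Om_i$ be a coarse element
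such that $\partial\cK\cap\partial\Om_i$ contains a flat $(d-1)$-dimensional disc $F$ with center $y$
and radius $2\vartheta H$. Let $z\in F$ and $\rho>0$ satisfy $8\rho\le|z-y|\le\beta\rho$ and
$B(y,2\rho)\cup B(z,6\rho)\subset\Om$. Assume that, for some $\alpha\in[1,\zeta]$,
\begin{align}\label{config}
a=\zeta\text{ in }B(y,2\rho),\qquad a\ge\alpha\text{ in }B(z,2\rho),\qquad
a=1\text{ in }B(z,6\rho)\setminus B(z,4\rho).
\end{align}
There is $c_3=c_3(\beta,\vartheta,\ve)>0$ such that, if $2h\le\rho\le c_3\ell$, then
\begin{align}\label{low}
\kappa\gtrsim\frac{p^2\rho}{h}\min\{\alpha,\zeta^{1-\ve}\}.
\end{align}
The hidden constant depends also on $\beta$ and $\ve$.
\end{theorem}
\begin{proof}
Let $u=u_{z,\rho}$. By \eqref{bump} and \eqref{config}, $\Ah(u)\lesssim\rho^{d-2}$. Put
$X=\vartheta H/\rho$. Then $X\ge(\vartheta/c_3)\max\{1,q/(1+\ln\zeta)\}$. We choose $c_3$ so small that
$X\ge\beta+1$ and $(q+1)/X\le c_2(1+\ln\zeta)$, where $c_2=c_2(\beta+1,\ve)$.

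Let $u_0\in S_{h,0}$ be arbitrary, $\xi=(z-y)/|z-y|$ and $t_0=|z-y|/\rho$. We consider the segments
$t\mapsto y+\eta+t\rho\xi$, $|t|<X$. Here $\eta=0$ if $d=2$. If $d=3$, then $\eta$ is parallel to $F$,
orthogonal to $\xi$, and $|\eta|\le\rho$. These segments lie in $F$. On each of them, $u_0|_{\cK}$ is a
polynomial $g(t)$ of degree at most $q$, and $\|u\|^2_{L^2(-X,X)}\le12$. Moreover, $u=0$ and
$a_\gamma=\zeta$ for $|t|\le1$, while $u=1$ and $a_\gamma\ge\alpha$ for $|t-t_0|\le1$. We claim that
\begin{align}\label{line}
\mathcal I:=\int_{-X}^Xa_\gamma|u-g|^2\,{\rm d}t\ge\min\{\alpha/8,\ c_2\zeta^{1-\ve}\}.
\end{align}
Indeed, suppose that $\mathcal I\le\alpha/8$. Then $|g-1|\le1/4$ at some point of $[t_0-1,t_0+1]$, and
$\|g\|_{L^2(-X,X)}\le\sqrt{12}+\sqrt{\zeta/8}\le4\sqrt\zeta$. Lemma~\ref{lem:small} gives
$\mathcal I\ge\zeta\|g\|^2_{L^2(-1,1)}\ge c_2\zeta^{1-\ve}$.

We insert \eqref{line} in \eqref{D}, integrating over $\eta$ if $d=3$, and obtain
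$\Dh(u-u_0)\gtrsim(p^2/h)\rho^{d-1}\min\{\alpha,\zeta^{1-\ve}\}$. Lemma~\ref{lem:M} now yields
\eqref{low}.
\end{proof}

\begin{remark}\rm
The proofs of Theorems~\ref{thm:upper} and \ref{thm:lower} use only \eqref{equiv} and the fact that
$a_\gamma$ lies between the values of $a$ on the adjacent elements. Both theorems therefore hold also
for the weighted interior penalty method with harmonic averages considered in \cite{AHPS}.
\end{remark}

\section{Examples}
\label{sec:ex}

We apply the two theorems to three configurations. As before, $\Th$ resolves the coefficient and
Assumption~\ref{ass:coarse} holds.

\subsection{Plane interface}

\begin{corollary}\label{cor:plane}
Let $a=\zeta$ on one side of a hyperplane $\Pi$ and $a=1$ on the other side. Then
$\kappa\lesssim p^2\ell/h$. Suppose further that, for some $\cK\subset\overline\Om_i$, the set
$\partial\cK\cap\partial\Om_i$ contains a flat disc of radius $4\vartheta H$ with center $x_0\in\Pi$,
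that this disc makes an angle at least $\theta>0$ with $\Pi$, and that
$B(x_0,4\vartheta H)\subset\Om$. Then there is $c>0$ such that
\begin{align}\label{sharp}
\kappa\approx\frac{p^2H}{h}\min\Big\{1,\frac{1+\ln\zeta}{q}\Big\}\qquad\text{whenever }h\le c\ell .
\end{align}
Here $c$ and the constant of the lower bound depend on $\vartheta$ and $\theta$.
\end{corollary}
\begin{proof}
Assumption~\ref{ass:a} holds with $L=0$ and $\delta=\infty$, so \eqref{up2} applies. Let $\rho=2c\ell$.
For small $c$, the disc contains two points $y$ and $z$ at the distance $6\rho$ from $\Pi$, on the sides
$a=\zeta$ and $a=1$ respectively, and within the distance $6\rho/\sin\theta\le\vartheta H$ from $x_0$.
If also $2c\le c_3$, Theorem~\ref{thm:lower} applies with $\alpha=\ve=1$ and $\beta=12/\sin\theta$.
\end{proof}

For instance, \eqref{sharp} holds for square subdomains when the interface bisects an interior column of
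squares. Compared with a constant coefficient, the interface then costs a factor of the exact order
$\min\{q,1+\ln\zeta\}$.

\subsection{Two inclusions}

\begin{corollary}\label{cor:incl}
Let $F$, $y$ and $\vartheta$ be as in Theorem~\ref{thm:lower}. Let $z\in F$, $|z-y|=10\delta$ and
$B(y,16\delta)\subset\Om$. Let $a=\zeta$ in two cubes of side $4\delta$ centered at $y$ and $z$, and
$a=1$ elsewhere. There is $C>0$, and for every $\ve\in(0,1)$ there is $c_\ve>0$ depending also on
$\vartheta$, such that for $2h\le\delta\le c_\ve H$
\begin{align}
\kappa&\gtrsim\zeta^{1-\ve}\,\frac{p^2\delta}{h}&&\text{if }\ q\le c_\ve\frac H\delta(1+\ln\zeta),
\label{in1}\\
\kappa&\lesssim\frac{p^2\delta}{h}&&\text{if }\ q\ge C\frac H\delta(1+\ln\zeta).\label{in2}
\end{align}
The constant in \eqref{in1} depends on $\ve$.
\end{corollary}
\begin{proof}
Each cube contains the concentric ball of radius $2\delta$ and lies in that of radius $4\delta$. Hence
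\eqref{in1} is Theorem~\ref{thm:lower} with $\rho=\delta$, $\beta=10$, $\alpha=\zeta$ and $c_\ve=c_3$.
Assumption~\ref{ass:a} holds with this $\delta$ and an absolute $L$. For $C=1/c_1$, the condition in
\eqref{in2} gives $\ell\le c_1\delta$, and \eqref{up2} applies.
\end{proof}

Thus the coarse degree can replace the local refinement of the coarse mesh used in \cite{SVZ}, and the
degree needed is proportional to $\ln\zeta$.

\subsection{Thin conductive layer}

The last example is a model of the air gap of the alternator in \cite{DH}, where the coefficient is
large. Let $\Om=(-1/2,1/2)^2$ be divided into squares of side $b$, where $1/b\ge3$ is an odd integer.
Let $a=\zeta$ for $|x_2|<\delta$ and $a=1$ otherwise, with $\delta\le b/4$. We compare two
decompositions. In both, each subdomain is one coarse element and $H=\sqrt2\,b$.
\begin{itemize}
\item The \emph{non-respecting} decomposition consists of the squares.
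\item The \emph{respecting} decomposition is obtained by cutting the squares of the middle row along the
lines $x_2=\pm\delta$.
\end{itemize}
Both satisfy Assumption~\ref{ass:coarse} with an absolute constant.

\begin{proposition}\label{prop:layer}
With constants independent of $\delta$, the non-respecting decomposition satisfies
$\kappa\lesssim p^2\ell/h$. There is $c>0$ such that, for $\delta\le cH/q$, the respecting decomposition
satisfies
\begin{align}\label{resp}
\kappa\gtrsim\frac{p^2H}{qh}\min\Big\{\zeta,\frac{H}{q\delta}\Big\}.
\end{align}
\end{proposition}
\begin{proof}
The layer contains elements of $\Th$, so $h\lesssim\delta$. For the first claim, by \eqref{up1} it
suffices to show that $\Theta(r)\lesssim1$ for $\lambda=2$ and $h/p\le r\le H$. Let $Q$ have side $3r$,
let $G_1$ be the interior of $2Q$, and let $m_1$ be a median of $u\in S_h$ in $G_1$. If $Q$ does not meet
the closed layer, then \eqref{Theta} follows from Lemma~\ref{lem:patch} applied to $G_1$.

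Otherwise, $G=G_1\cap\{|x_2|<\delta\}$ is a rectangle of length $6r$ and height $\eta$, where
$\min\{h,r\}\lesssim\eta\le6r$. The set $\cS=\Sigma\cap G$ consists of a bounded number of vertical
segments. Let $m$ be a median of $u$ in $G$, and define $w$, $g$, $V$ as in the proof of
Lemma~\ref{lem:patch}. We verify \eqref{three}. Its first inequality is the Poincar\'e inequality on a
square after an anisotropic scaling. The second follows from the first and the one-dimensional trace
inequality on horizontal lines. For the third, we cover $G$ with bounded overlap by open squares
$G'\subset G$ of side $\eta$ and apply \eqref{BV2} to $w^2\chi_{G'}$. This gives
\[
\int_{\Gamma_h\cap G}|w^\pm|^2\lesssim\Big(1+\frac\eta h\Big)\Big(\frac1\eta\int_Gw^2+V\Big)
\lesssim\Big(\frac r\eta+\frac rh\Big)V\lesssim\Big(1+\frac rh\Big)V .
\]
The rest of that proof is unchanged, so \eqref{patch} holds for $G$. Since $r|\cS|\lesssim|G|$, it remains
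valid with the mean value $\bar u$ of $u$ over $G$ in place of $m$. Lemma~\ref{lem:patch} for $G_1$, with
horizontal lines as $\cS$, yields
\[
|\bar u-m_1|^2\le\frac1{6r\eta}\int_G|u-m_1|^2\dx\lesssim E(G_1).
\]
Combining these estimates with \eqref{patch} for $G_1$ and $\Sigma$, we conclude that
\[
\|u-\bar u\|^2_{r,Q}\lesssim r^2E(G_1)+\zeta r^2E(G)\lesssim r^2\dg u\dg^2_{2Q}.
\]

For the second claim, let $\rho=b/(200(q+1))$. If $c$ is small, then $\delta\le\rho$ and $2h\le\rho$. By
\eqref{bump}, $u=u_{0,\rho}$ satisfies $\Ah(u)\lesssim1+\zeta\delta/\rho$. On the upper edge of the
subdomain $(-b/2,b/2)\times(-\delta,\delta)$, we have $a_\gamma=\zeta$. We parametrize this edge by
$t=x_1/\rho\in(-X,X)$, where $X=100(q+1)$. The inner trace of any $u_0\in S_{h,0}$ is a polynomial $g(t)$
of degree at most $q$. If $\|u-g\|^2_{L^2(-X,X)}\le1/8$, then $\|g\|_{L^2(-X,X)}\le4$, and \eqref{growth}
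with $\tau=1/100$ gives $|g|<1/2$ on $[-1,1]$. This is a contradiction, because $u=1$ there. Hence
$\Dh(u-u_0)\gtrsim\zeta p^2\rho/h$ by \eqref{D}, and Lemma~\ref{lem:M} gives
$\kappa\gtrsim(p^2\rho/h)\min\{\zeta,\rho/\delta\}$, which is \eqref{resp}.
\end{proof}

For $\zeta\ge H/\delta$ and $\delta\le cH/q$, the respecting decomposition is therefore worse by a factor
$\gtrsim H/(q^2\delta)$. This supports the suggestion in \cite[Section~5.2]{DH} that the shape of the
coarse elements in the air gap causes the slow convergence. The proof of \eqref{resp} uses the maximum in
the definition of $a_\gamma$, and we do not claim this bound for harmonic averages.

\section{Conclusion}
\label{sec:concl}

On a decomposition that ignores the material interfaces, the coarse scale $H/q$ of the
constant-coefficient theory has to be replaced by $\ell=H\min\{1,(1+\ln\zeta)/q\}$. If the superlevel sets
of the coefficient are Lipschitz on a sufficiently large multiple of this scale, the contrast enters the
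spectral bound only through $\ell$. A single plane interface crossing a flat subdomain face shows that the
bound cannot be improved.

The results concern condition numbers, and the lower bounds do not by themselves bound the number of
conjugate gradient iterations from below. We did not optimize the constants. For the low degrees used in
\cite{DH}, the content of \eqref{up2} is the contrast-independent bound $p^2H/h$. Lower bounds for jagged
subdomain boundaries and an extension to anisotropic $hp$-adapted meshes remain open.

\end{document}
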